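# The Price of Separating Power Control from Link Scheduling in Ad Hoc Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we determine how much longer a schedule can become when the transmit power of every link is fixed once, with full knowledge of the network but before the traffic is known. We assume a fixed threshold on the signal-to-interference and noise ratio (SINR), a common noise power and a peak power limit. For n links in the plane with path loss exponent greater than two, we prove that the worst-case loss against integrated scheduling and power control is a factor Θ(min{log n, log log Δ}), where Δ bounds the ratio between link lengths. In contrast, any power rule that depends only on the length of the link is known to lose a factor Ω(n). Our power vector is computed in O(n²) operations and serves all traffic patterns at once. The matching lower bound holds against every power vector, even for nodes on a line. For arbitrary propagation gains, we prove that the worst-case loss is Θ(√n).**

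***Index Terms*—Ad hoc wireless networks, interference graphs, link scheduling, power control, worst-case analysis.**

## I. INTRODUCTION

The number of links that can share a time slot depends on the powers at which they transmit. For this reason, Behzad, Rubin and Chakravarty [1] treat scheduling and power control as one integrated problem. Their solution gives each slot its own power vector. Likewise, two links are nonadjacent in their *Power-based Interference Graph* when some power vector, chosen for that pair alone, lets both succeed.

It is natural to ask whether a single power vector could replace all of these. If each link sends exactly one packet per frame, the answer is trivially yes. However, the model of [1] also admits nonuniform traffic, and a change of traffic then calls for new powers. One would prefer to set the powers when the network is deployed, and afterwards to adapt only the schedule. We call the resulting worst-case growth of the frame the *price of separation*.

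The closest earlier work concerns *oblivious* powers, under which the power of a link is a function of its length. Moscibroda and Wattenhofer [2] showed that uniform and linear powers can perform very poorly. Fanghänel *et al.* [3] proved that every oblivious rule loses a factor Ω(n) on some network of n links. In terms of the ratio Δ between the longest and shortest link, Halldórsson [4] proved an upper bound of O(log n · log log Δ), and a lower bound of Ω(log log Δ) for well-behaved oblivious rules. The tight factor O(log log Δ) was obtained for single-slot capacity in [5]. Halldórsson and Tonoyan [6] then obtained it for the scheduling of links with a margin over the noise. Oblivious powers have also been applied to traffic that changes over time [7].

However, these results do not determine the price of separation. In terms of n alone, their upper bounds do not improve on the trivial factor n. Their lower bounds defeat a rule by choosing the network after the rule, and so do not apply to a designer who sees the network first. In turn, the O(log n) and O(log* Δ) approximation algorithms of [8] and [9] choose the powers after the active links are known. To our knowledge, the case of powers that depend on the network but not on the traffic has not been analyzed.

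In this paper, we settle that case up to constant factors. For planar networks with path loss exponent greater than two, we construct one power vector that loses only O(min{log n, log log Δ}) for all traffic. The log log Δ term is essentially due to [6], whose method we extend. The log n term is new, and is exponentially smaller than what oblivious rules can guarantee. We then construct networks on a line in which, for *every* power vector, some set of Ω(log n) links fits in one slot under power control, although no two of them can share a slot under the given vector. These networks have log log Δ = O(log n). Hence, knowing the network does not improve the bound of [6] in terms of Δ. Finally, we show that without geometry the worst-case price is Θ(√n).

Section II sets out the model. Sections III and IV contain the upper and lower bounds for geometric networks. Arbitrary gains are treated in section V, and section VI concludes.

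## II. System Model

We consider a set L of $n\ge2$ designated links. Link $i$ has a transmitter $s_i$ and a receiver $r_i$, called its *endpoints*. Different links may share nodes. The gain from node $u$ to node $v$ is $G(u,v)>0$, the noise power is $\eta>0$, the SINR threshold is $\gamma>0$, and powers lie in $[0,P_{\max}]$.

As in [1], a *transmission scenario* is a set $S\subseteq L$ whose endpoints are all distinct. It is *feasible under* the power vector $P$ if

$$G(s_i,r_i)P_i\ \ge\ \gamma\Big(\eta+\sum_{j\in S\setminus\{i\}}G(s_j,r_i)P_j\Big),\qquad i\in S. \tag{1}$$

It is *feasible* if it is feasible under some power vector. We assume that each single link is feasible. Two links are *compatible* under $P$ if they form a scenario that is feasible under $P$; otherwise they *conflict*. Thus, the Power-based Interference Graph joins the pairs that conflict under every $P$.

A network is *geometric* if its nodes are distinct points of the plane and $G(u,v)=d(u,v)^{-\alpha}$, where $d$ is Euclidean distance. We then write $l_i=d(s_i,r_i)$ and $\Delta=\max\{4,\max_{i,j}l_i/l_j\}$. Logarithms are to base 2 unless indicated. Hidden constants depend only on $\alpha$ and $\gamma$.

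*Definition 1.* A *static power vector* is a vector $P\in[0,P_{\max}]^L$ under which each single link is feasible.

*Definition 2.* A *traffic vector* $R$ is a nonzero vector of nonnegative integers indexed by L. Let $T^*(R)$ be the least length of a sequence of feasible scenarios that contains each link $i$ at least $R_i$ times. Let $T_P(R)$ be the least length when every scenario must be feasible under the static vector $P$. We set

$$\sigma(L,P)=\sup_R \frac{T_P(R)}{T^*(R)},\qquad \sigma(L)=\min_P\sigma(L,P),$$

and call $\sigma(L)$ the *price of separation*. We identify a set of links with its indicator vector.

**Lemma 1.** $\sigma(L,P)$ is the maximum of $T_P(S)$ over all nonempty feasible scenarios $S$.

*Proof.* Such a scenario has $T^*(S)=1$, so $\sigma(L,P)\ge T_P(S)$. Conversely, in an optimum frame for $R$ we may replace each scenario $S$ by $T_P(S)$ scenarios that are feasible under $P$. ■

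Our bounds also apply to throughput under time sharing. By the same replacement, $P$ achieves a fraction $1/\sigma(L,P)$ of every rate vector that power control achieves. If a feasible scenario consists of $t$ links that pairwise conflict under $P$, then no fraction above $1/t$ can be guaranteed. Both of our lower bounds have this form.

## III. The Static Power Algorithm (SPA)

In this section, the network is geometric and $\alpha>2$. We choose units of power and length so that $P_{\max}=1$ and $\gamma\eta=1$. Relation (1) becomes

$$P_il_i^{-\alpha}\ \ge\ 1+\gamma\sum_{j\in S\setminus\{i\}}P_j\,d(s_j,r_i)^{-\alpha}. \tag{2}$$

A link is *weak* if $l_i^\alpha>1/2$. Otherwise it is *strong*, which means that its signal-to-noise ratio at full power is at least $2\gamma$. We set

$$\varepsilon=(\alpha-2)/4,\qquad \beta=2+2\varepsilon,\qquad \delta=1-\varepsilon/\alpha,$$

so that $\alpha-\beta=2\varepsilon$, $\delta\alpha=\beta+\varepsilon$ and $3/4<\delta<1$.

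### A. Choice of Powers

The algorithm (Fig. 1) starts from the oblivious rule $P_i\propto l_i^\beta$ of [6] and shortens the long gaps between occupied length scales. This can be done either to the transmitted powers or to the received powers. Each choice is safe near one end of a link and unsafe near the other. We let each link take the choice that is safe at its more crowded end, in the spirit of the heavy-path decomposition of trees [10]. Weak links use full power, as in [11].

> **Input:** A geometric network. **Output:** A static power vector $P$.
>
> **Step 1.** Give each weak link power 1. The remaining steps concern strong links only.
>
> **Step 2.** Let $l_0$ be the greatest length of a strong link. Give link $i$ the *class* $c_i=\lfloor\log(l_0/l_i)\rfloor$ and the rounded length $\lambda_i=l_02^{-c_i}$.
>
> **Step 3.** If $\log\Delta\le n$ (*plain mode*), set $h(c)=c$. Otherwise (*compressed mode*), set $h(0)=0$ and, for consecutive occupied classes $c<c'$, set $h(c')=h(c)+\min\{c'-c,\lceil\log n\rceil\}$. Write $h_i=h(c_i)$.
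>
> **Step 4.** Let $\mu(z,\rho)$ count the nodes that are endpoints of links of L and lie within distance $\rho$ of $z$. If $\mu(s_i,l_i/4)\ge\mu(r_i,l_i/4)$, link $i$ has *type 1* and *light end* $r_i$. Otherwise it has *type 2* and light end $s_i$.
>
> **Step 5.** Set $P_i=2^{-\beta h_i}$ for type 1, and $P_i=2^{-\alpha c_i+2\varepsilon h_i}$ for type 2.

Figure 1. The Static Power Algorithm.

SPA takes $O(n^2)$ arithmetic operations. We have $\lambda_i/2<l_i\le\lambda_i$ and $0\le h_i\le c_i$. Hence, every strong link satisfies

$$2l_i^\alpha\ \le\ 2^{-\alpha c_i}\ \le\ P_i\ \le\ 1, \tag{3}$$

and $P$ is a static power vector. In plain mode, the two formulas of Step 5 coincide.

We order the strong links by nonincreasing length and write $u_{ij}=2^{|h_i-h_j|}$. If $j$ precedes $i$, Step 3 gives

$$\min\{\lambda_j/\lambda_i,\ n\}\ \le\ u_{ij}\ \le\ \lambda_j/\lambda_i. \tag{4}$$

### B. Analysis

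A set of links is *κ-sparse* if every disk of radius $\rho$ contains endpoints of at most $\kappa$ of its links of length at least $\rho$, for all $\rho>0$ (cf. [12]). The next two lemmas are standard; the second is the signal strengthening argument of [13]. Their proofs are in Appendix A.

**Lemma 2.** Every feasible scenario is κ-sparse with $\kappa=2+2\cdot3^\alpha/\gamma$. Moreover, let $S\subseteq L$ be an O(1)-sparse set of links of length at least $\lambda/2$, let $z$ be a point, and let $\rho>0$. Then:

1) Only $O(1+\rho^2/\lambda^2)$ links of $S$ have an endpoint within distance $\rho$ of $z$.

2) If $d(s_j,z)\ge\rho$ for all $j\in S$, then
$$\sum_{j\in S}d(s_j,z)^{-\alpha}=O\big(\rho^{-\alpha}\min\{n,\ 1+\rho^2/\lambda^2\}\big). \tag{5}$$

**Lemma 3.** Let $k$ be a positive integer, and let numbers $a_{ji}\ge0$ satisfy $\sum_{j\in S\setminus\{i\}}a_{ji}\le kb_i$ for all $i\in S$. Then $S$ can be partitioned into at most $k^2$ sets, within each of which the corresponding sum is at most $2b_i$ for every member $i$.

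*Definition 3.* Let $j$ precede $i$. The two links are *close* if one of the following holds:

(A) An endpoint of $i$ is within distance $\lambda_iu_{ij}^\delta$ of an endpoint of $j$.

(B) The mode is compressed, and an endpoint of $i$ is within distance $l_j/8$ of the light end of $j$.

**Lemma 4.** In an O(1)-sparse set of strong links, each link $i$ is close to $O(\min\{\log n,\log\log\Delta\})$ links that precede it.

*Proof.* The minimum equals $\log\log\Delta$ in plain mode and $\log n$ in compressed mode.

Fix $W\ge0$, and consider the links $j$ that satisfy (A) and have $\delta W\le h_i-h_j\le W$. By (4), they have length at least $\lambda_i2^{\delta W}/2$. Each has an endpoint within distance $\lambda_i2^{\delta W}$ of an endpoint of $i$. By Lemma 2, there are O(1) of them. The integers from 0 to $h_i$ are covered by $O(\log(2+h_i))$ intervals $[\delta W,W]$. Since $h_i\le\log\Delta$ in plain mode and $h_i\le n\lceil\log n\rceil$ in compressed mode, this gives the required bound for (A).

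Now suppose that $j$ satisfies (B) through the endpoint $z$ of $i$. The disks of radius $l_j/4$ around the endpoints of $j$ are disjoint, and both lie within distance $2\lambda_j$ of $z$. The disk at the light end has no more nodes than the other, and it contains the disk of radius $\lambda_j/16$ around $z$. Therefore,

$$\mu(z,2\lambda_j)\ \ge\ 2\mu(z,\lambda_j/16).$$

For distinct classes that are congruent modulo 5, the intervals $(\lambda_j/16,2\lambda_j)$ are disjoint. Since $1\le\mu(z,\cdot)\le2n$, at most $5\log(2n)$ classes occur for each $z$. By Lemma 2, each class contributes O(1) links. ■

**Lemma 5.** Let $S$ be an O(1)-sparse scenario of strong links of one type, no two of which are close. Put $a_{ji}=P_jl_i^\alpha/(P_i\,d(s_j,r_i)^\alpha)$. Then $\sum_{j\in S\setminus\{i\}}a_{ji}=O(1)$ for each $i\in S$.

*Proof.* Fix $i$. Group the other links by class, and by whether they precede or follow $i$. Within a group, $\lambda=\lambda_j$ and $u=u_{ij}$ are constant. We show that each group contributes $O(u^{-\varepsilon})$. This suffices, because $h$ is strictly increasing and integer-valued, so that $u$ is a power of two and each value of $u$ belongs to at most two groups. In each case we apply (5) with $z=r_i$.

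1) *Type 1, preceding group.* Here $P_j/P_i=u^\beta$. As (A) fails, we may take $\rho=\lambda_iu^\delta$, which is at most $\lambda$ by (4). The contribution is $O(u^{\beta-\delta\alpha})=O(u^{-\varepsilon})$.

2) *Type 2, following group.* Here $P_j/P_i=(\lambda/\lambda_i)^\alpha u^{2\varepsilon}$. As (A) fails, we may take $\rho=\lambda u^\delta$. The contribution is $O(u^{2\varepsilon-\delta(\alpha-2)})=O(u^{-\varepsilon})$.

In plain mode, both power formulas hold for every link, so these two computations cover all groups. In compressed mode, two cases remain.

3) *Type 1, following group.* Here $P_j/P_i=u^{-\beta}$. The light end of $i$ is $r_i$ and (B) fails, so we may take $\rho=l_i/8$. The contribution is $O(u^{-\beta}\min\{n,(\lambda_i/\lambda)^2\})$. By (4), this is $O(u^{2-\beta})=O(u^{-2\varepsilon})$.

4) *Type 2, preceding group.* Here $P_j/P_i=(\lambda/\lambda_i)^\alpha u^{-2\varepsilon}$. The light end of $j$ is $s_j$ and (B) fails, so we may take $\rho=\lambda/16$. The contribution is $O(u^{-2\varepsilon})$. ■

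**Theorem 6.** For every geometric network with $\alpha>2$, the vector $P$ computed by SPA satisfies
$$\sigma(L,P)=O(\min\{\log n,\log\log\Delta\}).$$

*Proof.* By Lemma 1, it suffices to split a scenario $S$ that is feasible under some vector $P^*$.

Let $S_w$ be the set of its weak links. By (2), they all have $P_j^*>1/2$. Hence, for $i\in S_w$,
$$\gamma\sum_{j\in S_w\setminus\{i\}}d(s_j,r_i)^{-\alpha}\ \le\ 2(l_i^{-\alpha}-1).$$
Lemma 3, with $k=4$ and $b_i=(l_i^{-\alpha}-1)/2$, splits $S_w$ into at most 16 sets that are feasible at full power.

The strong links of $S$ are O(1)-sparse by Lemma 2. Color them greedily, in order, so that close links get different colors, and then divide each color by type. By Lemma 4, this yields $O(\min\{\log n,\log\log\Delta\})$ sets. By Lemmas 5 and 3, each of them splits into O(1) sets in which $\sum_ja_{ji}\le1/(2\gamma)$ for all $i$. In such a set, the interference term of (2) is at most half of the left-hand side. By (3), so is the noise term. ■

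**Corollary 6.1.** If also $\gamma>1$, then every independent set of strong links in the Power-based Interference Graph, feasible or not, can be scheduled under $P$ in $O(\min\{\log n,\log\log\Delta\})$ slots.

*Proof.* Choose $\xi>0$ with $(1+\xi)^\alpha<\gamma$. Suppose that two links of length at least $\rho$ have their transmitters, or their receivers, within distance $\xi\rho$. Then $d(s_i,r_j)d(s_j,r_i)\le(1+\xi)^2l_il_j$. Multiplying their two SINR conditions shows that they conflict under every power vector. By packing, an independent set is therefore O(1)-sparse. For strong links, the proof of Theorem 6 used nothing else. ■

## IV. A Lower Bound for Every Static Power Vector

In this section, $\alpha,\gamma,\eta$ and $P_{\max}$ are arbitrary positive numbers. Through Lemmas 7–11, we show that the order of the bound in Theorem 6 cannot be improved.

### A. The Network

Fix an integer $D\ge2$, and put $n=D3^{D-1}$ and

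$$N=\max\{1,2n\gamma\},\quad M=3N^{2/\alpha},\quad Q=\max\{4(M+2),\,(M+3)\gamma^{-1/\alpha}\},\quad H_k=100^k.$$

The nodes are the words $z\in\{0,1,2\}^D$. Node $z$ is placed on a line at position

$$\theta\sum_{k=1}^D\varphi(z_k)Q^{H_k},\qquad \varphi(0)=0,\quad\varphi(1)=1,\quad\varphi(2)=M+2,$$

where $\theta>0$ is a scale factor. The *k-cell* $U_k(z)$ consists of the nodes that agree with $z$ in all coordinates above $k$. Thus $U_0(z)=\{z\}$.

Let $k$ be the highest coordinate in which two nodes differ. The lower coordinates change their distance by at most $\theta Q^{H_k}/2$. Hence, their distance lies between $\theta Q^{H_k}/2$ and $(M+3)\theta Q^{H_k}$. It is at least $M\theta Q^{H_k}$ if one of them has digit 2 in coordinate $k$.

For each $k$ and each triple of nodes that differ only in coordinate $k$, we designate one link $e$, of *level* $k$. Its transmitter $s_e$ is the node with digit 0, and its receiver $r_e$ is the node with digit 1. The node with digit 2 is its *witness* $w_e$. There are $n$ links, and each node belongs to exactly one triple of each level. A link of level $k$ has length $\theta Q^{H_k}$. Since $\log Q=O(D)$, we have $\log\log\Delta=O(D)$.

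The *shadow* of a link $e$ of level $k$ is $U_{k-1}(s_e)\cup U_{k-1}(r_e)$. By the distance estimates above, a node outside the shadow is at distance at least $Ml_e$ from both endpoints of $e$. We say that a link *lies in* a set of nodes if both its endpoints do. If a link lies in a cell, or in a set $U_k(z)\setminus U_{k-1}(z)$, then its shadow is contained in that set.

*Definition 4.* A set of links is *separated* if, for any distinct members $e$ and $f$ with the level of $e$ at most that of $f$, neither endpoint of $f$ is in the shadow of $e$.

**Lemma 7.** If $\theta$ is small enough, every separated set is a feasible scenario.

The proof adapts the power assignment of Kesselheim [8] and is given in Appendix B. We fix such a $\theta$. Now let $P$ be any static power vector; compatibility and conflict refer to $P$ from here on. The *value* of a link $e$ is $x_e=\alpha^{-1}\log_QP_e$. If $e$ has level $k$, we also put $y_e=x_e-H_k$.

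**Lemma 8.** Let $e$ and $f$ be compatible links, and let $e$ have level $k$.

1) If both lie in one $a$-cell, then $|x_e-x_f|\le H_a$.

2) If $f$ lies in $U_a(s_e)$ with $a<k$, then $x_e-H_a\le x_f\le x_e+1$.

3) If $f$ lies in $U_a(r_e)$ with $a<k$, then $y_e\le x_f\le y_e+H_a+1$.

*Proof.* Relation (1) gives $\gamma P_f\,d(s_f,r_e)^{-\alpha}\le P_el_e^{-\alpha}$. If $s_f$ and $r_e$ are in a common $b$-cell, the choice of $Q$ then yields
$$x_f-x_e\le H_b-H_k+1.$$
The same holds with the roles of the links exchanged. In part 1, use $b=a$ in both directions. In part 2, use $b=k$ for the upper bound and $b=a$ for the lower bound. In part 3, use $b=a$ for the upper bound and $b=k$ for the lower bound. ■

### B. Growing Cliques

In the rest of this section, a *clique* means a separated set of pairwise conflicting links. Let $t$ be the largest size of a clique. Our aim is to show that $t\ge D/12$. We let every node grow a clique, one level at a time, and prove that the nodes cannot be stalled too often.

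A *(z,k)-clique* is a clique that lies in $U_k(z)$ and none of whose shadows contains $z$. For a nonempty set of links $B$, let $x(B)$ be its set of values. The *width* of $B$ is the diameter of $x(B)$. The *gap* between $B$ and $B'$ is the least distance between $x(B)$ and $x(B')$.

A *(z,k)-family* is a partition of a (z,k)-clique into nonempty *blocks*, each of width at most $10H_k$. Its *score* is the sum of $2|B|-1$ over its blocks $B$. Every (z,k−1)-family is also a (z,k)-family.

Each node $z$ starts with the empty family. At stage $k=1,\dots,D$, it tries to delete some of its blocks (possibly none) and insert one new block, so as to obtain a (z,k)-family of higher score. If this is possible, it makes one such change, and we say that it *moves*. Otherwise it keeps its family. Scores are integers between 0 and $2t$. Consequently,

$$\text{each node moves at most }2t\text{ times and holds at most }2t\text{ different blocks overall.} \tag{6}$$

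If $z$ does not move at stage $k$, its blocks are (z,k−1)-cliques of width at most $H_k/10$.

**Lemma 9.** Suppose that $z$ does not move at stage $k$.

1) Any two of its blocks have gap greater than $9H_k$.

2) Let $K$ be a nonempty clique of width at most $6H_k$ that lies in $U_k(z)\setminus U_{k-1}(z)$. Then $z$ has a block $B$ with $|B|\ge|K|$ whose gap to $K$ is at most $H_k$.

*Proof.* Two blocks with gap at most $9H_k$ could be replaced by their union, which would raise the score by one. This proves part 1.

By part 1, at most one block $B$ has gap at most $H_k$ to $K$. Delete it, if it exists, and insert $K$. By part 1 of Lemma 8, the links of $K$ conflict with all remaining links. The remaining links and their shadows are inside $U_{k-1}(z)$, while the links of $K$ and their shadows are outside. The result is therefore a (z,k)-family. Its score exceeds the old one by $2|K|-1$ if $B$ does not exist, and by $2(|K|-|B|)$ if it does. Since $z$ does not move, part 2 follows. ■

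We call a link $e$ of level $k$ *quiet* if none of $s_e$, $r_e$ and $w_e$ moves at stage $k$.

**Lemma 10.** Let $e$ be a quiet link of level $k$. At stage $k$, the node $s_e$ has a block $B_e$ and the node $r_e$ has a block $B'_e$, of the same size $m$, such that:

1) For $z\in\{s_e,r_e\}$, every (z,k−1)-clique of size $m$ with all values within $3H_k$ of $x_e$ contains a link compatible with $e$.

2) The values of $B_e$ are within $H_k/5$ of $x_e$, and those of $B'_e$ are within $H_k/5$ of $y_e$.

*Proof.* Apply Lemma 9 to $w_e$ and the clique $\{e\}$. This gives a block $W$ of $w_e$ whose gap to $\{e\}$ is at most $H_k$. Put $m=|W|$. Since $W$ lies in $U_{k-1}(w_e)$, we can apply Lemma 9 to $s_e$ and to $r_e$ with $K=W$. We obtain blocks $B_e$ and $B'_e$ of size at least $m$, with all values within $2.2H_k$ of $x_e$.

Now let $K$ be any nonempty clique that lies in $U_k(w_e)\setminus U_{k-1}(w_e)$ and has all values within $3H_k$ of $x_e$. The block of $w_e$ that Lemma 9 provides for $K$ has gap at most $5H_k$ to $W$. It must therefore be $W$, and so

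$$|K|\le m. \tag{7}$$

In particular, $|B_e|=|B'_e|=m$.

Suppose that a clique $K$ as in part 1 contains no link compatible with $e$. Its links have level below $k$, and their shadows contain neither endpoint of $e$. Thus $K\cup\{e\}$ is a clique, contrary to (7). This proves part 1.

By part 1, each of $B_e$ and $B'_e$ contains a link compatible with $e$. By Lemma 8, the values of these two links are within $H_{k-1}+1$ of $x_e$ and $y_e$, respectively. Both blocks have width at most $H_k/10$, and part 2 follows. ■

We fix such blocks for each quiet link $e$, and say that $e$ *uses* the pairs $(s_e,B_e)$ and $(r_e,B'_e)$. Writing $X-Y$ for the set of all differences, part 2 gives

$$x(B_e)-x(B'_e)\subseteq[0.6H_k,\ 1.4H_k]. \tag{8}$$

The next lemma is the heart of the argument.

**Lemma 11.** For each quiet link $e$, at least one of its two pairs is not used by any quiet link of higher level.

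*Proof.* Let $e$ have level $k$. We begin with an observation. Suppose that a quiet link $f$ of level $p>k$ uses a pair $(z,A)$, where $A$ lies in $U_{k-1}(z)$. Let $K$ be a (z,p−1)-clique with $|K|=|A|$. Then neither of the following can hold:

$$z=s_f\quad\text{and}\quad x(K)-x(A)\subseteq[H_k/2,\ H_p]; \tag{9}$$

$$z=r_f\quad\text{and}\quad x(A)-x(K)\subseteq[H_k/2,\ H_p]. \tag{10}$$

Indeed, in either case all values of $A$ and $K$ are within $3H_p$ of $x_f$. By Lemma 10, some $i\in A$ and some $j\in K$ are compatible with $f$. If $z=s_f$, Lemma 8 gives
$$x_j\le x_f+1\le x_i+H_{k-1}+1.$$
If $z=r_f$, it gives
$$x_j\ge y_f\ge x_i-H_{k-1}-1.$$
Since $H_{k-1}+1<H_k/2$, the observation follows.

Now write $s=s_e$, $r=r_e$, $B=B_e$ and $B'=B'_e$. Suppose that $(s,B)$ is used by a quiet link $f$ of level $p>k$, and that $(r,B')$ is used by a quiet link $g$ of level $p'>k$. All blocks used by $e$, $f$ and $g$ then have the same size.

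The block $B'$ is an (s,k)-clique, and $B$ is an (r,k)-clique. By (8), the equality $s=r_f$ would give an instance of (10), and $r=s_g$ would give an instance of (9). Hence,
$$s=s_f,\qquad B=B_f,\qquad r=r_g,\qquad B'=B'_g.$$
The nodes $s$ and $r$ agree above coordinate $k$. Both therefore have digit 0 in coordinate $p$ and digit 1 in coordinate $p'$. In particular, $p\ne p'$.

Suppose that $p<p'$. The block $B'_f$ lies in $U_p(r)\setminus U_{p-1}(r)$, so it is an (r,p′−1)-clique. Applying (8) to $f$ and to $e$, we obtain
$$x(B')-x(B'_f)\subseteq[0.6H_p-1.4H_k,\ 1.4H_p]\subseteq[H_k/2,\ H_{p'}].$$
This is an instance of (10) for the link $g$, which is impossible.

Suppose instead that $p'<p$. The block $B_g$ lies in $U_{p'}(s)\setminus U_{p'-1}(s)$, so it is an (s,p−1)-clique. Applying (8) to $g$ and to $e$, we obtain
$$x(B_g)-x(B)\subseteq[0.6H_{p'}-1.4H_k,\ 1.4H_{p'}]\subseteq[H_k/2,\ H_p].$$
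This is an instance of (9) for the link $f$, which is again impossible. ■

**Theorem 12.** For all positive $\alpha,\gamma,\eta,P_{\max}$ and every $D\ge2$, there is a geometric network of $D3^{D-1}$ links on a line, with $\log\log\Delta=O(D)$, that has the following property. For every static power vector $P$, some feasible scenario consists of at least $D/12$ links that pairwise conflict under $P$.

*Proof.* Assign to each link that is not quiet a move made, at its level, by a node of its triple. A node belongs to one triple per level, so no move is assigned twice. By (6), at most $2t3^D$ links are not quiet.

Assign to each quiet link a pair that it uses and that no quiet link of higher level uses, as Lemma 11 permits. A pair is used by at most one link per level, so no pair is assigned twice. By (6), at most $2t3^D$ links are quiet.

Hence $D3^{D-1}\le4t3^D$, that is, $t\ge D/12$. By Lemma 7, a clique of size $t$ is a feasible scenario. ■

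**Corollary 12.1.** Let $\alpha>2$, $n\ge2$ and $\Delta\ge4$. Over geometric networks with at most $n$ links and length ratio at most $\Delta$, the largest price of separation is $\Theta(\min\{\log n,\log\log\Delta\})$.

*Proof.* The upper bound is Theorem 6. For the lower bound, apply Theorem 12 with $D=\lfloor c\min\{\log n,\log\log\Delta\}\rfloor$, where $c>0$ is a small enough constant. If this gives $D<2$, the bound $\sigma(L)\ge1$ suffices. ■

## V. Arbitrary Propagation Gains

The formulation in [1] accepts any gain matrix. In this section, we show that the logarithmic price depends on geometry.

**Theorem 13.** For arbitrary positive gains, $\sigma(L)<\sqrt{2n}$. For every prime power $q$, there is a network of $n=q^2+q+1$ links with $\sigma(L)\ge q+1>\sqrt n$. Hence, the largest price of separation over networks of at most $n$ links is $\Theta(\sqrt n)$.

*Proof.* Partition L greedily into sets $S_1,S_2,\dots$, where $S_{k+1}$ is a largest feasible scenario disjoint from $S_1,\dots,S_k$. It is empty once L is exhausted. On each set, let $P$ equal a power vector under which that set is feasible.

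For any feasible scenario $S$, the sets $S\cap S_1,\dots,S\cap S_k$ are feasible under $P$. The rest of $S$ has at most $|S_{k+1}|$ links, which can transmit one at a time. Thus $t=\sigma(L,P)$ satisfies $|S_{k+1}|\ge t-k$ for all $k\ge0$. Summing over $k<t$ gives $n\ge t(t+1)/2$, which proves the upper bound.

For the lower bound, identify $n$ links that have no common nodes with the points of a projective plane of order $q$. Give each incident pair of a line $\Lambda$ and a point $i$ its own positive integer $\nu(\Lambda,i)$. Fix $Z>(2q)^n$ and put $p_{\Lambda,i}=Z^{2^{\nu(\Lambda,i)}}$. For distinct points $i,j$ on the line $\Lambda$, set

$$G(s_i,r_i)=\Gamma,\qquad G(s_j,r_i)=\frac{\Gamma}{2q\gamma}\cdot\frac{p_{\Lambda,i}}{p_{\Lambda,j}}.$$

If the links of $\Lambda$ use powers proportional to $p_{\Lambda,i}$, the interference at each receiver is $1/(2\gamma)$ times its signal. For large $\Gamma$, every line is therefore a feasible scenario.

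If $i,j\in\Lambda$ are compatible under a static vector $P$, relation (1) gives

$$\frac1{2q}\ \le\ \frac{P_j}{P_i}\cdot\frac{p_{\Lambda,i}}{p_{\Lambda,j}}\ \le\ 2q. \tag{11}$$

Suppose that each of the $n$ lines contains a compatible pair, and choose one pair from each. These pairs are $n$ distinct edges on $n$ points, so they contain a cycle. Multiply (11) around the cycle. The powers $P_i$ cancel, and we obtain $(2q)^{-n}\le Z^E\le(2q)^n$, where $E$ is a signed sum of distinct powers of two. Thus $E$ is a nonzero integer, which contradicts the choice of $Z$. Hence, the $q+1$ links of some line pairwise conflict under $P$.

The last statement of the theorem follows by Bertrand's postulate. ■

## VI. Conclusions

In this paper, we have measured what is lost by fixing the powers before the traffic is known. For planar networks with common noise and path loss exponent greater than two, the worst-case factor is Θ(min{log n, log log Δ}). In terms of the number of links, knowing the network thus reduces the linear loss of oblivious powers to a logarithmic one, and no static choice does better. For arbitrary gains, the worst-case factor is Θ(√n).

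These are worst-case statements. The networks of Theorem 12 have very large length ratios, as Theorem 6 shows that geometric examples with α > 2 must. We have not optimized the constants in the geometric bounds. For arbitrary gains, a factor √2 remains between the two bounds of Theorem 13.

## Appendix A

*Proof of Lemma 2.* Let a scenario be feasible under $P^*$, and consider $m$ of its links of length at least $\rho$.

Suppose that their transmitters lie in a disk of radius $\rho$, and let $i$ be the one with least power. Each of the others has $d(s_j,r_i)\le3l_i$. Hence, (1) gives $\gamma(m-1)\le3^\alpha$.

Suppose instead that their receivers lie in the disk, and let $i$ minimize $P^*_il_i^{-\alpha}$. Each of the others has $d(s_j,r_i)\le3l_j$, and the same bound follows. Adding the two counts proves sparsity.

For part 1, cover the disk of radius $\rho$ by $O(1+\rho^2/\lambda^2)$ disks of radius $\lambda/2$. For part 2, the bound $n\rho^{-\alpha}$ is immediate. Also, by part 1, the transmitters at distance between $2^k\rho$ and $2^{k+1}\rho$ contribute $O(2^{k(2-\alpha)}\rho^{-\alpha}(1+\rho^2/\lambda^2))$. Since $\alpha>2$, summing over $k\ge0$ gives the other bound. ■

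*Proof of Lemma 3.* Scan $S$ in any order. Put each $i$ into the one of $k$ sets whose present members $j$ have the least total $a_{ji}$; this total is at most $b_i$. Form a second partition in the same way, scanning in reverse order. In the common refinement, the earlier members and the later members each contribute at most $b_i$ to $i$. ■

## Appendix B

*Proof of Lemma 7.* Number the links of a separated set by nonincreasing length. If $j<i$, every endpoint of $j$ is at distance at least $Ml_i$ from every endpoint of $i$. In particular, the set is a scenario. Define

$$P^*_1=1,\qquad P^*_i=Nl_i^\alpha\max_{j<i}P^*_j\,d(s_j,r_i)^{-\alpha},$$

and write $I_{im}=P^*_i\,d(s_i,r_m)^{-\alpha}$. We claim that $I_{im}\le I_{mm}/N$ whenever $i\ne m$.

For $i<m$, this follows from the definition of $P^*_m$. For $i>m$, we use induction on $i$. Let $j<i$ attain the maximum that defines $P^*_i$. Both $d(s_j,r_i)$ and $d(s_i,r_m)$ are at least $Ml_i$, so

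$$d(s_j,r_m)\ \le\ d(s_j,r_i)+l_i+d(s_i,r_m)\ \le\ \frac{3\,d(s_j,r_i)\,d(s_i,r_m)}{Ml_i}.$$

Consequently, $I_{im}\le N(3/M)^\alpha I_{jm}=I_{jm}/N$. Moreover, $I_{jm}\le I_{mm}$, either because $j=m$ or by a case already proved. The claim follows.

Thus, the total interference at each receiver is at most $1/(2\gamma)$ times its signal. The vector $P^*$ does not depend on $\theta$. Rescale it so that its largest entry is $P_{\max}$. The signals are proportional to $\theta^{-\alpha}$, so for small $\theta$ they all exceed $2\gamma\eta$, and (1) holds. There are finitely many separated sets, so one value of $\theta$ serves them all. ■
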